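# The Power of Noisy Intermediate States in Contract Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage delegation process of Zhang and Fang, a principal who observes an intermediate state can attach a payment to it (a pay-halfway contract) or stop the process there (a terminate-halfway contract). The known gains over standard contracts are expressed through the numbers of states and actions. We ask how the gains depend on the amount of information in the state. Let $e^\varepsilon$ be the largest likelihood ratio between two initial actions at an intermediate state. With two or more outcomes, the supremum of the factor gained by paying halfway is exactly $\varepsilon/(1-e^{-\varepsilon})$. With two outcomes, the supremum for terminating halfway is exactly $e^\varepsilon$, even when the first-stage probabilities are fixed arbitrarily. With three outcomes it is infinite, even when $\varepsilon=0$ and the states are arbitrarily similar. The two contracts also differ computationally. With two outcomes, an optimal pay-halfway contract can be found in polynomial time. In the same setting, for every fixed $\varepsilon>0$, it is NP-hard to approximate the optimal terminate-halfway profit within any constant below $e^\varepsilon$, the factor obtained by ignoring the state.

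**Keywords:** Contract Design

## 1 Introduction

Contract theory studies how a principal can motivate an agent whose actions are hidden. In the classical model, the principal sees a final outcome and promises a payment for each possible outcome. In practice she often sees something earlier, such as the result of a mid-term review.

Zhang and Fang [14] model this by a two-stage delegation process. The agent takes an initial action, reaches a public intermediate state, and then takes a final action. They propose two ways of using the state, paying halfway and terminating halfway. They also distinguish two kinds of information in it: the quality of the state (Type I) and evidence about the initial action (Type II).

Their tight bounds concern extreme cases. If the state reveals the initial action perfectly, the two contracts can gain factors of the same order. If there is only one initial action, paying halfway gains nothing. A real review lies in between, since a diligent agent may fail it and an idle one may pass. This raises a question that, to our knowledge, has not been studied: *how much profit can each contract obtain from a given amount of intermediate information?*

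### 1.1 Main Results

We measure Type II information by $\varepsilon$, the logarithm of the largest factor by which a change of initial action can change the probability of a state. Put
$$\varphi(\varepsilon)=\frac{\varepsilon}{1-e^{-\varepsilon}},\qquad \varphi(0)=1.$$
This function is increasing and lies between $\varepsilon$ and $1+\varepsilon$. The *gain* of a contract type is its optimal profit divided by the optimal standard profit. The table gives the supremum of the gain over processes of any size with information at most $\varepsilon$.

| | Two outcomes | Three or more outcomes |
|---|---|---|
| Pay-halfway | $\varphi(\varepsilon)$ | $\varphi(\varepsilon)$ |
| Terminate-halfway | $e^\varepsilon$ | $\infty$ |

Thus payments convert information into profit at a linear rate. With two outcomes, termination does so at an exponential rate. We refine this in three ways.

- **Fixed first stages.** With two outcomes, the value $e^\varepsilon$ is exact for every matrix of first-stage probabilities (Theorem 5). The gain from payments depends on the matrix in a finer way. We determine it for every positive matrix with two initial actions (Theorem 4).
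- **Type I information.** With three outcomes, $S$ states and $N_2$ final actions, termination can gain a factor arbitrarily close to $(S-1)(N_2-2)$. This holds with one initial action and arbitrarily similar states (Theorem 6). The instance in [14] with a gain of this order uses $\Theta(S)$ outcomes and states with very different outcome distributions.
- **Computation.** With two outcomes, optimal pay-halfway contracts can be computed in polynomial time. For termination, no polynomial-time algorithm improves on the worst-case factor $e^\varepsilon$ of ignoring the state, unless P = NP (Theorem 8).

The main text gives the ideas. Complete proofs are in the appendices.

### 1.2 Related Works

**Contracts with Intermediate States.** The closest work is [14]. It bounds welfare by $O(SN_1N_2)$ times the standard profit, where $N_1$ is the number of initial actions. It gives tight instances for deterministic first stages and for a single initial action, and it shows that paying halfway can strictly beat terminating halfway. Our upper bounds do not depend on the size of the process, and they give the exact ratios between the two contracts in terms of $\varepsilon$. The complexity results of [14] concern only standard contracts. Cetemen et al. [3] study interim reviews and termination in a different dynamic model.

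**Information in Moral Hazard.** Holmström's informativeness principle [7] says when an additional signal has value. Kim [10] and Xia [13] rank signals by partial orders. We bound how large the value can be. Balmaceda et al. [1] bound the welfare loss in a one-stage problem using the likelihood ratio of the highest outcome. Dütting et al. [4] bound the loss from linear contracts logarithmically in the spread of expected rewards. Our parameter restricts only the first stage and leaves rewards and outcome distributions arbitrary.

**Techniques.** We borrow several devices.

- Moving a contract toward the reward vector is a known way to repair approximate incentive compatibility [5, 11].
- Profit is related to the slope of the agent's utility in [6].
- Our geometric sequences of actions adapt the equal-revenue instances of [4]. Similar constructions with geometric type probabilities appear in [2].
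- Theorem 6 builds on an idea from [14], where unproductive states imitate a useful signal.
- Saig et al. [12] reduce from Independent Set, with one deviation per edge, to show hardness of choosing signals to inspect. Our reduction also has one deviation per edge, but it has no inspection costs and gives a tight threshold.

## 2 Setup

### 2.1 Model

We use the model of [14]. There are $N_1$ initial actions, $S$ intermediate states, $N_2$ final actions per state, and $M$ outcomes with rewards $\boldsymbol r=(r_1,\dots,r_M)\ge0$.

Initial action $i$ costs $c_i\ge0$ and leads to state $s$ with probability $F_{i,s}$. We call the matrix $F=(F_{i,s})$ the *first stage*. At state $s$, final action $j$ costs $c^s_j\ge0$ and produces outcome $m$ with probability $F^s_{j,m}$. Its expected reward is $R^s_j$, and its welfare is $R^s_j-c^s_j$. A *null* action of cost zero is available initially and at every state.

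An action profile consists of an initial action and one final action for each state. The largest expected reward minus expected cost of a profile is $\textit{WEL}$. We assume $\textit{WEL}>0$.

### 2.2 Contracts and Agent's Behavior

- A **standard contract** pays $t_m\ge0$ on outcome $m$.
- A **pay-halfway contract** $(\boldsymbol b,\boldsymbol t)$ also pays $b_s\ge0$ at state $s$.
- A **terminate-halfway contract** $(\boldsymbol t,\mathcal S)$ stops the process at the states in $\mathcal S$, with no reward and no payment.

The optimal profits are $\textit{OPT-Standard}$, $\textit{OPT-Pay}$ and $\textit{OPT-Terminate}$. The last two are at least the first. The first is positive, as the contract $\alpha\boldsymbol r$ with $\alpha$ slightly below $1$ shows.

The agent maximizes expected payment minus cost and breaks ties in favor of the principal. Let $U^s(\boldsymbol t)\ge0$ and $\pi^s(\boldsymbol t)$ be the agent's utility and the principal's profit from the final action chosen at $s$. Their sum is the welfare of that action. The agent chooses $i$ to maximize
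$$\sum_{s\notin\mathcal S}F_{i,s}\big(U^s(\boldsymbol t)+b_s\big)-c_i,$$
and the principal earns $\sum_{s\notin\mathcal S}F_{i,s}(\pi^s(\boldsymbol t)-b_s)$. Here $\boldsymbol b=0$ or $\mathcal S=\emptyset$ when the contract does not use them.

### 2.3 Measuring the Two Types of Information

The **Type II information** of a process is
$$\varepsilon(F)=\max_{i,i',s}\ \ln\frac{F_{i,s}}{F_{i',s}}\in[0,\infty],$$
where ratios $0/0$ are omitted. This is the local differential privacy parameter [9] of the channel from initial actions to states.

When the costs of final actions do not depend on the state, we similarly define the **Type I information** as $\max_{s,s',j,m}\ln(F^s_{j,m}/F^{s'}_{j,m})$. If both quantities vanish, all states are interchangeable and neither contract gains anything.

**Example.** A diligent agent passes a review with probability $0.99$, and an idle agent passes with probability $0.01$. Then $\varepsilon=\ln99$. Let the costs and the second stage vary over all two-outcome processes. By Theorems 4 and 5, the supremum of the gain is $\ln99+\frac1{99}\approx4.6$ for paying halfway and $99$ for terminating halfway.

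## 3 Upper Bound Results

We begin with payments. The following bound holds however much Type I information the states contain.

**Theorem 1.** *In every process with $\varepsilon(F)\le\varepsilon<\infty$,*
$$\textit{OPT-Pay}\le\varphi(\varepsilon)\cdot\textit{OPT-Standard}.$$
*More precisely, suppose $(\boldsymbol b,\boldsymbol t)$ earns $P$, and let $\tau$ be uniform on $[0,\varepsilon]$. Then the standard contract $e^{-\tau}\boldsymbol t+(1-e^{-\tau})\boldsymbol r$ earns at least $P/\varphi(\varepsilon)$ on average over $\tau$.*

*Proof Sketch.* An agent who deviates keeps at least an $e^{-\varepsilon}$ fraction of the expected intermediate payment. This bounds his utility under $\boldsymbol t$ alone from above. As $\boldsymbol t$ moves toward $\boldsymbol r$, his utility must therefore rise by at least $(1-e^{-\varepsilon})P$. Its rate of increase in $\tau$ equals the principal's profit. See Appendix A.1.

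The case $\varepsilon=0$ recovers Claim 3 of [14]. For termination we have a weaker bound, and it needs a restriction on the outcomes.

**Theorem 2.** *In every two-outcome process with $\varepsilon(F)\le\varepsilon<\infty$,*
$$\textit{OPT-Terminate}\le e^{\varepsilon}\cdot\textit{OPT-Standard}.$$
*The same bound holds for contracts that both pay and terminate halfway.*

*Proof Sketch.* With two outcomes, $\boldsymbol t$ can be modified so that no state becomes less profitable and none makes a loss. The agent's initial choice then affects profit by a factor of at most $e^\varepsilon$. See Appendix A.2.

## 4 Pay-halfway Contract

In this section we show that Theorem 1 is tight, even in processes where termination is useless.

**Theorem 3.** *For every $0<\varepsilon<\infty$ and integer $n\ge2$, there is a process with two outcomes, three states, one final action and $\varepsilon(F)=\varepsilon$ in which*
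$$\textit{OPT-Standard}=\textit{OPT-Terminate}=1,\qquad \textit{OPT-Pay}\ge\frac{n(1-e^{-\varepsilon/n})}{1-e^{-\varepsilon}}.$$
*The last expression tends to $\varphi(\varepsilon)$ as $n\to\infty$.*

*High-Level Idea.* There are $n+1$ levels of initial effort, and a payment for success earns at most $1$ at each level. One rare state is $e^\varepsilon$ times more likely under the highest level than under any other. A large payment at that state induces the highest level cheaply. Termination can single out the state only by discarding almost all the reward. See Appendix B.1.

### 4.1 Results for Two Initial Actions

We next fix a first stage with two initial actions, such as working and shirking. Each action is favored by some state, and both likelihood ratios matter. For $L_1,L_2>1$ define
$$\Gamma(L_1,L_2)=\max_{1\le y\le L_1}\frac{2-2\sqrt{y/L_1}+(1-1/L_2)\ln y+(y-1)/(L_1L_2)}{1-1/L_1}.$$

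**Theorem 4.** *Let $F$ have two distinct rows and positive entries. Put $L_1=\max_sF_{1,s}/F_{2,s}$ and $L_2=\max_sF_{2,s}/F_{1,s}$. Over all processes with first stage $F$,*
$$\sup\frac{\textit{OPT-Pay}}{\textit{OPT-Standard}}=\max\{\Gamma(L_1,L_2),\Gamma(L_2,L_1)\},$$
*and two outcomes suffice to approach this value. In particular:*

1. *If $L_1=L_2=e^\varepsilon\ge2$, the value is $\varepsilon+e^{-\varepsilon}$.*
2. *If $L_2\le1+L_1^{-1/2}$, the value is less than $2$, however large $L_1$ is.*

*Proof Sketch.* We again move $\boldsymbol t$ toward $\boldsymbol r$, now tracking each initial action separately. Standard contracts do badly when the unwanted action keeps improving along this path. But at least a $1/L_2$ fraction of each improvement also accrues to the desired action. See Appendices A.3 and B.2.

**Remark.** With two initial actions, strong evidence of work does not by itself make payments powerful. A review that very rarely identifies excellent work, and otherwise says almost nothing, falls under case 2.

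## 5 Terminate-halfway Contract

For termination with two outcomes, the largest likelihood ratio is the only feature of the first stage that matters.

**Theorem 5.** *Fix any first stage $F$ with $0<\varepsilon(F)\le\infty$. Over all two-outcome processes with first stage $F$ and any number of final actions,*
$$\sup\frac{\textit{OPT-Terminate}}{\textit{OPT-Standard}}=\sup\frac{\textit{OPT-Terminate}}{\textit{OPT-Pay}}=e^{\varepsilon(F)}.$$

*High-Level Idea.* The state with the largest likelihood ratio is profitable, but only under a large success payment. Under that payment, every other state gives the agent a large rent and the principal almost nothing. The agent therefore steers away from the profitable state. Compensating him for the forgone rent costs more than the state is worth, whereas termination removes the rent. See Appendix B.3.

**Remark.** This gain needs no commitment to terminate. In our contract, the continuation profit is nonpositive at every terminated state and positive at the remaining state.

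### 5.1 Results for Three Outcomes

One might expect Theorem 2 to extend to more outcomes once Type I information is also bounded. It does not.

**Theorem 6.** *Let $S\ge2$, $N_2\ge3$ and $\eta,\delta>0$. There is a process with one initial action, $S$ states, $N_2$ final actions, three outcomes, state-independent costs and Type I information at most $\eta$, in which*
$$\textit{OPT-Terminate}=\textit{WEL}=(S-1)(N_2-2),\qquad \textit{OPT-Pay}=\textit{OPT-Standard}\le1+\delta.$$

*High-Level Idea.* The third outcome is a certificate that only one very costly final action can produce. Paying for the certificate extracts the welfare of all productive states. One unproductive state produces it slightly more often. The payments are so large relative to welfare that this small difference wipes out the profit, unless that state is terminated. See Appendix B.4.

**Remark.** With one initial action, $\textit{WEL}\le O(SN_2)\cdot\textit{OPT-Standard}$ [14, Claim 1]. So any positive amount of Type I information already allows a gain of the largest possible order.

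## 6 Relationship Between Pay-halfway and Terminate-halfway Contracts

Each contract type contains the standard contracts. Theorems 1–3, 5 and 6 therefore give an exact comparison.

**Corollary 7.** *Let $0<\varepsilon<\infty$. Over processes with $\varepsilon(F)\le\varepsilon$, the supremum of $\textit{OPT-Pay}/\textit{OPT-Terminate}$ is $\varphi(\varepsilon)$. The supremum of $\textit{OPT-Terminate}/\textit{OPT-Pay}$ is $e^\varepsilon$ with two outcomes and is infinite with three.*

The advantage of termination requires a hidden choice in the second stage. If $N_2=1$, the principal can replace $(\boldsymbol t,\mathcal S)$ by paying $U^s(\boldsymbol t)$ at each $s\notin\mathcal S$ and nothing else. This preserves incentives and loses no reward.

We finally ask whether the principal can find the better contract. Inputs are rational and encoded in binary.

**Theorem 8.** *Consider processes with two outcomes.*

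1. *Optimal standard and pay-halfway contracts can be computed in polynomial time.*
2. *For every fixed $\varepsilon>0$ and $1\le\rho<e^\varepsilon$, it is NP-hard to approximate $\textit{OPT-Terminate}$ within a factor $\rho$ on processes with $\varepsilon(F)\le\varepsilon$.*
3. *With no bound on $\varepsilon(F)$, it is NP-hard to approximate $\textit{OPT-Terminate}$ within $(SN_1N_2)^{1-\gamma}$, for every fixed $\gamma\in(0,1)$.*

*Proof Sketch.* Part 1 reduces to polynomially many linear programs. For hardness, we create one high-rent state for each vertex of a graph. Whenever the profitable state is worth reaching, the agent takes the desired initial action exactly when the vertices that are not terminated form a large independent set. See Appendix C.

By Theorem 2 and part 1, the threshold in part 2 is exact. Part 3 shows that the $O(SN_1N_2)$ guarantee of standard contracts [14] is nearly the best that an efficient algorithm can achieve in terms of that product, unless P = NP.

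## 7 Conclusion

We determined how the gains from paying and terminating halfway depend on the strength of the evidence in an intermediate state. Payments gain at most a factor linear in $\varepsilon$. Termination can gain a factor exponential in $\varepsilon$ with two outcomes and an unbounded factor with three, but the gain is NP-hard to obtain.

These are worst-case results, and the termination instances use rewards on widely separated scales. Two questions remain open: the exact gain from payments for a fixed first stage with more than two initial actions, and the complexity of optimal randomized termination.

## A Upper Bound Results

### A.1 Proof of Theorem 1

For $x\in[0,1)$, let $\boldsymbol t_x=(1-x)\boldsymbol t+x\boldsymbol r$, and let $\Pi(x)$ be the profit of this standard contract.

For a profile $a$, let $u_a$ and $p_a$ be the agent's utility and the principal's profit when $a$ is played under the standard contract $\boldsymbol t$. Under $\boldsymbol t_x$ they become $u_a+xp_a$ and $(1-x)p_a$. The function $V(x)=\max_a(u_a+xp_a)$ is convex and piecewise linear. Tie-breaking selects a maximizer with the largest $p_a$, so
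$$\Pi(x)=(1-x)V'(x),\tag{1}$$
where $V'$ is the right derivative.

Let $a^*$ be the agent's response to $(\boldsymbol b,\boldsymbol t)$, and let $\sigma$ be its expected intermediate payment. Then $P=p_{a^*}-\sigma$. Since $\boldsymbol b\ge0$, every profile has expected intermediate payment at least $e^{-\varepsilon}\sigma$. With $\kappa=1-e^{-\varepsilon}$, the optimality of $a^*$ gives
$$V(0)\le u_{a^*}+\kappa\sigma.$$

If $\varepsilon=0$, then $a^*$ is a best response to $\boldsymbol t$, so $\Pi(0)\ge p_{a^*}\ge P$. Otherwise, use $V(\kappa)\ge u_{a^*}+\kappa p_{a^*}$ and (1):
$$\kappa P\le V(\kappa)-V(0)=\int_0^\kappa\frac{\Pi(x)}{1-x}\,dx=\int_0^\varepsilon\Pi(1-e^{-\tau})\,d\tau.$$
Dividing by $\varepsilon$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Assume $r_1\le r_2$. Given $\boldsymbol t$, we find $\boldsymbol t'$ with $0\le\boldsymbol t'\le\boldsymbol r$ and $\pi^s(\boldsymbol t')\ge\pi^s(\boldsymbol t)$ for all $s$. Put $d=t_2-t_1$.

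- If $0\le d\le r_2-r_1$, take $\boldsymbol t'=(0,d)$. Removing a constant payment changes no final action.
- If $d>r_2-r_1$, then $r_m-t_m\le r_1$ for both outcomes. Take $\boldsymbol t'=(0,r_2-r_1)$, which earns $r_1$ at every state.
- If $d<0$, the chosen final action reaches outcome 2 no more often than the null action does. So $\pi^s(\boldsymbol t)$ is at most the null action's expected reward. Take $\boldsymbol t'=0$, which earns at least that much.

Since $\boldsymbol t'\le\boldsymbol r$, every $\pi^s(\boldsymbol t')$ is nonnegative. Suppose $(\boldsymbol b,\boldsymbol t,\mathcal S)$ induces $i$ and the standard contract $\boldsymbol t'$ induces $i'$. Then
$$\sum_{s\notin\mathcal S}F_{i,s}(\pi^s(\boldsymbol t)-b_s)\le\sum_sF_{i,s}\pi^s(\boldsymbol t')\le e^\varepsilon\sum_sF_{i',s}\pi^s(\boldsymbol t')\le e^\varepsilon\,\textit{OPT-Standard}.\qquad∎$$

### A.3 The Upper Bound in Theorem 4

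Scale rewards and costs so that $\textit{OPT-Standard}=1$. Write $\kappa_k=1-1/L_k$ for $k=1,2$, and let $g(y)$ be the expression maximized in $\Gamma(L_1,L_2)$. Note that $g(1)=2/(1+L_1^{-1/2})>1$.

Suppose $(\boldsymbol b,\boldsymbol t)$ induces action 1, with profit $P$ and expected intermediate payment $\sigma$. We show $P\le\Gamma(L_1,L_2)$. The case of action 2 is symmetric.

Let $V_k(x)=\sum_sF_{k,s}U^s(\boldsymbol t_x)-c_k$, and let $v_k$ be its right derivative. As in (1), each $U^s(\boldsymbol t_x)$ is convex and piecewise linear, with right derivative $\pi^s(\boldsymbol t_x)/(1-x)$. We use three facts.

- The functions $v_1$, $v_2$ and $v_1-v_2/L_2$ are nondecreasing, the last because $F_{1,s}\ge F_{2,s}/L_2$.
- If action $k$ is a best response to $\boldsymbol t_x$, then $(1-x)v_k(x)\le1$.
- Action 2 receives an expected intermediate payment of at least $\sigma/L_1$, so $V_2(0)-V_1(0)\le\kappa_1\sigma$.

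Put $v=v_1(0)=P+\sigma$. If $v\le1$, we are done. Otherwise, let $d>0$ be the smaller of $\kappa_1$ and the first $x$ with $(1-x)v_1(x)\le1$. Such a first $x$ exists because $v_1$ is bounded and right-continuous.

On $[0,d)$ action 1 is not a best response. Hence $v_2(x)\le1/(1-x)$ there, and $V_2(d)\ge V_1(d)$ by continuity. Define
$$h(x)=\max\{1,v_2(x)\},\qquad y=\lim_{x\uparrow d}h(x),\qquad z=\frac1{1-d}.$$
Then $1\le y\le z\le L_1$, and $h(x)\le\min\{y,1/(1-x)\}$ on $[0,d)$. The first fact and $v_2(0)\le1$ give
$$v_1(x)\ge v+\frac{h(x)-1}{L_2}.\tag{2}$$
Therefore $v_1-v_2\ge v-1/L_2-\kappa_2h$, and
$$\kappa_1\sigma\ge\int_0^d(v_1-v_2)\,dx\ge d\Big(v-\frac1{L_2}\Big)-\kappa_2\Big(\ln y+1-\frac yz\Big).\tag{3}$$
Since $P=v-\sigma$,
$$\kappa_1P\le(\kappa_1-d)\,v+\frac d{L_2}+\kappa_2\Big(\ln y+1-\frac yz\Big).$$

If $d=\kappa_1$, the coefficient of $v$ is zero. If $d<\kappa_1$, then $z\ge v_1(d)\ge v+(y-1)/L_2$ by (2). In both cases we may replace $v$ by $z-(y-1)/L_2$. Using $d=1-1/z$, we obtain
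$$\kappa_1P\le2-\frac z{L_1}-\frac yz+\kappa_2\ln y+\frac{y-1}{L_1L_2}\le\kappa_1g(y).\tag{4}$$
The last step is the AM–GM inequality, with equality at $z=\sqrt{yL_1}$. This proves the upper bound.

**The two special cases.** With $q=\sqrt{y/L_1}$, we have $\kappa_1\,y\,g'(y)=(1-q)(L_2-1-q)/L_2$.

If $L_2\ge2$, the maximum is at $y=L_1$, so
$$\Gamma(L_1,L_2)=\kappa_2\,\varphi(\ln L_1)+1/L_2.\tag{5}$$
This gives case 1.

If $L_2\le1+L_1^{-1/2}$, the maximum is $g(1)<2$. Moreover, $\Gamma$ is nondecreasing in its second argument, because $\ln y\ge(y-1)/L_1$ on $[1,L_1]$. Letting that argument tend to infinity in (5) gives $\Gamma(L_2,L_1)\le\varphi(\ln L_2)\le\varphi(\ln2)<2$. This gives case 2. ∎

## B Construction of Instances

Our two-outcome instances have a failure of reward $0$ and a success of reward $r$. A final action is specified by its expected reward $R\le r$ and its cost $c$. States with fewer final actions are padded with copies of the null action.

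Write $\boldsymbol t=(w,w+\alpha r)$ and $\beta=1-\alpha$, where $w\ge0$ and $\alpha$ may be negative. The action $(R,c)$ gives the agent $w+(R-c)-\beta R$ and the principal $\beta R-w$.

### B.1 Proof of Theorem 3

Let $L=e^\varepsilon$, $r=L+1$, and $R_i=L^{i/n}$ for $i=0,\dots,n$. The initial actions $0,\dots,n$ have costs
$$c_0=0,\qquad c_i-c_{i-1}=(1-1/R_i)(R_i-R_{i-1}).$$
Summing gives $c_n=L-1-n(1-L^{-1/n})$.

States $A$ and $X$ always succeed, and state $B$ always fails. Choose $\mu>0$ with $L\mu r<1$ and $(L-1)\mu r\le L-R_{n-1}$. Set
$$F_{i,X}=\begin{cases}\mu,&i<n,\\L\mu,&i=n,\end{cases}\qquad F_{i,A}=\frac{R_i}r-F_{i,X},\qquad F_{i,B}=1-\frac{R_i}r.$$
The smallest entries of these three columns are $\mu$, $1/r-\mu$ and $1/r$. The largest entries are exactly $L$ times as large. Thus $\varepsilon(F)=\varepsilon$.

**Terminate-halfway contracts.** Suppose $(\boldsymbol t,\mathcal S)$ induces $i$. If $i=0$ or $A\in\mathcal S$, the expected reward is at most $1$.

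Otherwise, switching from $i-1$ to $i$ raises the probability of a paid success by at most $(R_i-R_{i-1})/r$, whether or not $X$ is terminated. It does not raise the probability of a paid failure. Incentive compatibility therefore requires the success payment to be at least $r(1-1/R_i)$. Success occurs with probability at most $R_i/r$, so the profit is at most $1$.

The zero contract earns $1$. Hence $\textit{OPT-Standard}=\textit{OPT-Terminate}=1$.

**A pay-halfway contract.** Pay $b_X=c_n/((L-1)\mu)$ at $X$ and nothing else. Action $n$ gives the agent $L\mu b_X-c_n=\mu b_X$, and action $i<n$ gives $\mu b_X-c_i$. So $n$ is a best response, and the profit is at least
$$L-\frac{Lc_n}{L-1}=\frac{n(1-L^{-1/n})}{1-1/L}.\qquad∎$$

### B.2 The Lower Bound in Theorem 4

We keep the notation of Appendix A.3. By symmetry and continuity, it suffices to approach $g(y)$ for each $y\in(1,L_1]$. Put
$$z=\sqrt{yL_1},\qquad d=1-\frac1z,\qquad v=z-\frac{y-1}{L_2},\qquad \xi=\frac{v-1}{L_1-1}.$$
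Then $y\le z\le L_1$, so $1\le v\le L_1$ and $\xi\in[0,1]$. Let state $A$ attain the ratio $L_1$, and let state $B\ne A$ attain $L_2$.

Use two outcomes with $r$ large. The null final action has expected reward $1-\xi+\xi/F_{2,A}$ at $A$ and $1-\xi$ elsewhere. With null final actions, initial actions 1 and 2 have expected rewards $v$ and $1$.

Let $Y_j=y^{j/n}$ for $j=0,\dots,n$. At $B$ only, add final actions $j=1,\dots,n$, counting the null action as $j=0$:
$$R^B_j=1-\xi+\frac{Y_j-1}{F_{2,B}},\qquad c^B_j-c^B_{j-1}=\Big(1-\frac1{Y_j}\Big)(R^B_j-R^B_{j-1}).$$
For $\alpha\in[0,1)$, the agent at $B$ takes the largest $j$ with $Y_j\le1/(1-\alpha)$. Call this value $h_n(\alpha)=Y_j$. Initial action 2 then has expected reward $h_n(\alpha)$, and action 1 has expected reward $f_n(\alpha)=v+(h_n(\alpha)-1)/L_2$. We have
$$f_n\le z,\qquad f_n-h_n=(z-y)+\kappa_2(y-h_n)\ge0.$$
Set the initial costs to $c_2=0$ and $c_1=1/n+\int_0^d(f_n-h_n)\,d\alpha$.

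**Standard contracts earn at most 1.** The constant $w$ does not affect choices and only lowers profit.

- For $0\le\alpha\le d$, the utility advantage of action 1 is $\int_0^\alpha(f_n-h_n)-c_1<0$. The profit is at most $(1-\alpha)h_n(\alpha)\le1$.
- For $d<\alpha<1$, the profit is at most $(1-\alpha)z\le1$.
- For $\alpha\ge1$, the profit is nonpositive.
- For $\alpha<0$, the chosen profile has no more expected reward than the all-null profile, whose reward is $1$.

**A pay-halfway contract.** Pay $c_1/(F_{1,A}-F_{2,A})$ at $A$ and nothing else. Action 1 is a best response, so the profit is at least $v-c_1/\kappa_1$.

As $n\to\infty$, $h_n$ converges uniformly to $\min\{y,1/(1-\alpha)\}$. So $c_1$ tends to the right side of (3). Our choices of $v$ and $z$ give equality in the remaining steps leading to (4). Hence $v-c_1/\kappa_1\to g(y)$. ∎

### B.3 Proof of Theorem 5

We first define three kinds of states, which Appendix C also uses. Fix $\delta\in(0,1)$ and an integer $n\ge1$. Put $r=2^n$ and $Z=n\delta/2$. Every state has a null action with $R_0=0$.

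- A *dead* state has no other action.
- A *prize* state has one other action, with reward $r$ and cost $r-1$.
- A *rent* state has actions $j=1,\dots,n$, with reward $R_j=2^j$ and cost $2^j-j\delta/2$.

**Lemma 9.**

1. *Under every $\boldsymbol t$, we have $\pi^{\rm dead}\le0$, $\pi^{\rm rent}\le\delta-w$ and $\pi^{\rm prize}\le1$.*
2. *If $\pi^{\rm prize}>0$, then $U^{\rm prize},U^{\rm dead}\in[0,1]$ and $|U^{\rm rent}-Z|\le1$.*
3. *Under $\boldsymbol t=(w,w+r-1)$, we have $U^{\rm prize}=w$ and $\pi^{\rm prize}=1-w$, and every state has profit at least $-w$.*

*Proof.* (1) The dead state is immediate, and profit at the prize state is at most its welfare, $1$. If $j\ge1$ is chosen at a rent state, comparison with $j-1$ gives $\beta(R_j-R_{j-1})\le\delta/2$. Since $R_j-R_{j-1}\ge R_j/2$, we get $\beta R_j\le\delta$. The null action gives profit $-w$.

(2) The costly action is chosen at the prize state, so $0\le w<\beta r\le1$. Now $U^{\rm prize}=w+1-\beta r$, $U^{\rm dead}=w$, and $w+Z-\beta r\le U^{\rm rent}\le w+Z$.

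(3) Here $\beta r=1$. The agent is indifferent at the prize state and takes the costly action. Every profit has the form $\beta R-w$ with $\beta>0$. ∎

The upper bound in Theorem 5 follows from Theorem 2. For the lower bound, choose $i$, $i'$ and a state $A$ such that $p=F_{i,A}$ and $q=F_{i',A}$ satisfy $p/q=e^{\varepsilon(F)}$. Then $p>q\ge0$.

Make $A$ a prize state and all other states rent states, with $n$ so large that $(p-q)(Z-2)\ge1$. Actions $i$ and $i'$ cost $0$, and all other initial actions cost $2r$.

**A terminate-halfway contract.** Offer $(\delta,\delta+r-1)$ and terminate every rent state. Action $i$ gives the agent $p\delta$, action $i'$ gives $q\delta$, and the others give negative utility. So the profit is $p(1-\delta)$. By Lemma 9(1), the terminated states have nonpositive continuation profit.

**Pay-halfway contracts earn at most $q+\delta$.** An initial action of cost $2r$ has negative welfare, and so gives negative profit. Action $i'$ gives at most $q+\delta$. Action $i$ gives at most $\delta$ if $\pi^{\rm prize}\le0$.

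In the remaining case, $i$ is induced and $\pi^{\rm prize}>0$. Before intermediate payments, the agent prefers $i'$ to $i$ by
$$(p-q)(U^{\rm rent}-U^{\rm prize})\ge(p-q)(Z-2)\ge1.$$
So the expected intermediate payment under $i$ is at least $1$. Every $\pi^s$ is at most $1$, so the profit is nonpositive.

Therefore
$$\frac{\textit{OPT-Terminate}}{\textit{OPT-Standard}}\ge\frac{\textit{OPT-Terminate}}{\textit{OPT-Pay}}\ge\frac{p(1-\delta)}{q+\delta}.$$
Letting $\delta\to0$ completes the proof. ∎

### B.4 Proof of Theorem 6

Put $k=S-1$ and $n=N_2-2$. Choose $\lambda\ge4$ with
$$n/\lambda\le\eta,\qquad(1+n/\lambda)(1-1/\lambda)^{-2}\le1+\delta.$$

The states are $0,1,\dots,k$. State $s\ge1$ has probability $F_s=\lambda^{-s}$ and productivity $\omega_s=\lambda^s$. State $0$ has the remaining probability $F_0\ge1/2$ and productivity $\omega_0=0$.

The final actions are $0,1,\dots,n$ and $*$. In every state their costs are $c_0=0$, $c_j=\lambda^{k(j+1)}$ for $1\le j\le n$, and $c_*=C$, where
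$$D=n\lambda^k,\qquad Y=\frac{2kn+D}{\eta},\qquad C=(Y+D)(c_n+D).$$
Their expected rewards are $R^s_j=c_j+j\omega_s$ and $R^s_*=C+n\omega_s$. Thus $\textit{WEL}=\sum_sF_s\,n\omega_s=kn$.

The outcomes are a failure of reward $0$, a success of reward $r$, and a certificate of reward $0$. An action with expected reward $R$ succeeds with probability $R/r$. Only $*$ produces the certificate, with probability $\theta$ at states $s\ge1$ and $(1+\eta)\theta$ at state $0$. Choose $r$ large and $\theta>0$ small, so that all failure probabilities are at least $e^{-\eta}$.

Across states, the success probabilities of an action differ by a factor of at most $1+n/\lambda$, and its certificate probabilities by at most $1+\eta$. Hence the Type I information is at most $\eta$.

**A terminate-halfway contract.** Terminate state $0$, and pay $C/\theta$ for the certificate and nothing else. At each $s\ge1$, action $*$ gives the agent utility $0$ and is a best response. The profit is $kn=\textit{WEL}$, which no contract can exceed.

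**Standard contracts.** Write $\boldsymbol t=(w,\,w+(1-\beta)r,\,w+y/\theta)$. The agent's utilities are
$$\begin{array}{ll}w+j\omega_s-\beta R^s_j&\text{from action }j\text{ at any state }s,\\ w+n\omega_s-\beta R^s_*+y&\text{from }*\text{ at }s\ge1,\\ w-\beta C+(1+\eta)y&\text{from }*\text{ at state }0.\end{array}$$
Every action has welfare zero at state $0$, so $\pi^0=-U^0\le0$. Since action $n$ is always available, every state satisfies
$$\pi^s\le n\omega_s-U^s\le\beta R^s_n.\tag{6}$$
We may therefore assume $\beta>0$.

*Case 1: the agent takes $*$ at no state $s\ge1$.* If he takes $j\ge1$ at $s\ge1$, comparison with $j-1$ gives $\beta(c_j-c_{j-1})\le\omega_s$. Hence $\beta F_sc_j\le(1-1/\lambda)^{-1}$.

For different states, the numbers $F_sc_j=\lambda^{k(j+1)-s}$ are distinct powers of $\lambda$, because their exponents differ modulo $k$. Their sum is at most $(1-1/\lambda)^{-1}$ times the largest. Since $R^s_j\le(1+n/\lambda)c_j$, the profit is at most
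$$(1+n/\lambda)(1-1/\lambda)^{-2}\le1+\delta.$$

*Case 2: the agent takes $*$ at some $s\ge1$.* Comparison with the null action gives $\beta C\le y+D$. Hence $U^0\ge(1+\eta)y-\beta C\ge\eta y-D$.

The profit is at most $kn-U^0/2$. If it is positive, then $y\le Y$, and so $\beta\le(Y+D)/C=1/(c_n+D)$. Since $R^s_n\le c_n+D$, inequality (6) bounds the profit by $1$.

Thus $\textit{OPT-Standard}\le1+\delta$. Theorem 1 with $\varepsilon=0$ gives $\textit{OPT-Pay}=\textit{OPT-Standard}$. ∎

## C Complexity Results

### C.1 Proof of Theorem 8, Part 1

Merge identical final actions. The best responses at each state depend only on $d=t_2-t_1$, and two distinct actions tie for at most one value of $d$. These at most $SN_2^2$ values cut the real line into closed intervals. On each interval, one vector of final actions is optimal throughout.

At an endpoint, the principal ranks tied actions by their probability of outcome 2. The direction is given by the sign of $r_2-r_1-d$, which is the same at every state. So the vector of one of the two adjacent intervals is best for her.

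For each interval and initial action $i$, maximize profit over $(\boldsymbol b,\boldsymbol t)\ge0$, subject to $d$ lying in the interval and $i$ being a best response. With the final actions fixed, this is a linear program. Every feasible solution earns at least its objective value. Every contract is feasible for one of these programs with objective value equal to its profit. The best solution over all programs is therefore optimal. Setting $\boldsymbol b=0$ handles standard contracts. ∎

### C.2 Proof of Theorem 8, Parts 2 and 3

It is NP-complete to decide whether a graph on $\nu\ge2$ vertices has an independent set of size at least $k$, where $1\le k\le\nu$ [8]. Fix rationals $L>1$ and $\delta\in(0,1)$. Put $\kappa=1-1/L$ and $\theta=\kappa/(16\nu)$.

Use the states of Appendix B.3: one prize state, one dead state, and one rent state for each vertex. Let $n$ be the smallest integer with $\theta Z>4$. Then $n=O(\nu/(\kappa\delta))$.

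There is a target action, a null action, and one initial action for each edge. Their probabilities and costs are below, and the remaining probability goes to the dead state.

| Initial action | Prize state | Rent state of vertex $u$ | Cost |
|---|---|---|---|
| Target | $\frac14$ | $\frac1{4\nu}$ | $\theta Z(k-\frac12)$ |
| Null | $\frac1{4L}$ | $\frac1{4\nu}-\theta$ | $0$ |
| Edge $e$ | $\frac1{4L}$ | $\frac1{4\nu}+\theta\cdot\mathbf 1[u\in e]$ | $\theta Z(k+1)$ |

The largest likelihood ratio at the prize state is $L$. At a rent state it is at most $(1+\kappa/4)/(1-\kappa/4)\le1/(1-\kappa)=L$. The probability of the dead state lies in $[\frac12,\frac12+\frac{5\kappa}{16}]$, so its ratio is at most $1+\kappa\le L$. Thus $\varepsilon(F)=\ln L$.

**The agent's choice.** Consider a terminate-halfway contract with $\pi^{\rm prize}>0$. Let $K$ be the set of vertices whose states are not terminated. By Lemma 9(2), the utility of each initial action is within $1$ of $Z\cdot\Pr[\text{reaching a state of }K]$ minus its cost.

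Up to an error of at most $2$, the advantage of the target is therefore
$$\theta Z\big(|K|-k+\tfrac12\big)\ \text{ over the null action},\qquad\theta Z\big(\tfrac32-|K\cap e|\big)\ \text{ over edge }e.$$
Each of these has absolute value at least $\theta Z/2>2$, so the error cannot change its sign. The target is thus the unique best response if $K$ is an independent set of size at least $k$. Otherwise it is not a best response.

**If such a set $K$ exists,** offer $(0,r-1)$ and terminate the rent states outside $K$. The agent takes the target, and Lemma 9(3) gives profit at least $1/4$.

**If no such set exists,** every contract either has $\pi^{\rm prize}\le0$ or fails to induce the target. By Lemma 9(1), it earns at most $1/(4L)+\delta$.

The two cases differ by a factor of at least $L/(1+4L\delta)$.

For part 2, fix a rational $L\in(\rho,e^\varepsilon]$ and then fix $\delta$ so that this factor exceeds $\rho$. The instance has polynomial size, since the rewards have $O(n)$ bits.

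For part 3, fix an integer $C>4/\gamma$, and take $L=\nu^C$ and $\delta=1/(4L)$. The instance still has polynomial size, and the factor is $\nu^C/2$. We have $S=O(\nu)$, $N_1=O(\nu^2)$ and $N_2=O(\nu^{C+1})$, so $SN_1N_2=O(\nu^{C+4})$. Since $(C+4)(1-\gamma)<C$, the factor exceeds $(SN_1N_2)^{1-\gamma}$ for all sufficiently large $\nu$. ∎
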